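\documentclass[fleqn]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{cite}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\ldot}{\mathpunct{.}}
\newcommand{\expand}{\mathit{expand}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\expres}{\forall\text{Exp+Res}}
\newcommand{\redres}{\forall\text{Red+Res}}
\newcommand{\qres}{Q\text{-resolution}}
\newcommand{\rareqs}{\text{RAReQS}}
\newcommand{\basic}{\text{Basic}}
\newcommand{\fork}{\mathrm{Fork}}
\newcommand{\relay}{\mathrm{Relay}}
\newcommand{\detour}{\mathrm{Detour}}

\begin{document}

\title{On the Super-Exponential Cost of Recursion in CEGAR Based QBF Solving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Solvers for quantified Boolean formulas (QBF) that use recursive expansion lose ground to clausal abstraction as the number of quantifier alternations grows.
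This has been attributed to the strength of the underlying proof calculi.
We show that the recursion itself has a much larger worst-case cost, which the calculi do not capture.
On $n$ variables and $k \geq 5$ quantifier blocks, the published $\rareqs$ algorithm makes $2^{\Theta(kn)}$ SAT calls in the worst case, and thus $2^{\Theta(n^2)}$ for unrestricted~$k$.
The lower bound holds with every SAT solver, provided that variables absent from a query receive a default value.
The basic variant of the algorithm, which prenexes its abstractions, can need a non-elementary number of calls on every run.
Both the $2^{\Omega(n^2)}$ bound and the non-elementary bound hold on formulas that have refutations with a constant number of steps and that clausal abstraction solves with $O(n^2)$ calls.
Finally, with unit cost for SAT calls, $\rareqs$ simulates its calculus $\expres$ on prenex CNF formulas with up to four blocks, but not with five.
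\end{abstract}

\section{Introduction}

Many problems in verification and synthesis are games between a system and its environment.
Quantified Boolean formulas (QBFs) express such games directly, with one quantifier alternation for each change of turn.
How a solver copes with alternations therefore determines which encodings are usable.

Two successful solving methods are based on counterexample guided abstraction refinement (CEGAR).
\emph{Recursive expansion}, the method of $\rareqs$~\cite{rareqs}, instantiates the formula with the counter-moves found so far and solves the resulting QBF by a recursive call.
\emph{Clausal abstraction}, the method of Qesto and CAQE~\cite{qesto,caqe}, records which sets of clauses a player must not leave to the inner quantifiers.
Experiments favor the first method on few alternations and the second on many~\cite{caqe,tentrup,alternations}.

The established explanation is proof-theoretic.
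Runs of $\rareqs$ yield refutations in the calculus $\expres$~\cite{expres}.
Tentrup~\cite{tentrup} introduced the calculus $\redres$ for clausal abstraction and showed that the two are incomparable.
Beyersdorff, Chew, Clymo, and Mahajan~\cite{short} then proved that $\expres$ simulates $\qres$, and hence $\redres$, for every fixed number of alternations.
These results say when short proofs exist.
They do not say what it costs the expansion solver to find one.

In this paper, we determine this cost in the worst case, measured in SAT calls.
For $n$ variables and $5 \leq k \leq n$ blocks, the worst case of $\rareqs$ is $2^{\Theta(kn)}$.
The number of alternations multiplies the exponent, up to $2^{\Theta(n^2)}$, although the formula has only $2^n$ assignments.
No lower bound on the size of expansions could show this, because an expansion has at most $2^n$ branches.
The lower bound does not need a malicious SAT solver.
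It only assumes that variables which do not occur in an abstraction receive a default value, and we show that some assumption on the run is necessary.

Further, we prove lower bounds that hold for \emph{every} run, even if all choices are made with full knowledge of the formula.
We give formulas with $3d$ blocks that both calculi refute in a constant number of steps.
Clausal abstraction always solves them with $O(d^2)$ calls, and $\rareqs$ always needs at least $6^{d-1}$.
The basic recursive algorithm of~\cite{rareqs} always needs a tower of exponentials of height~$d$.
Lastly, we locate the point where the solver departs from its calculus: $\rareqs$ simulates $\expres$ on up to four blocks and fails to do so on five.
The non-recursive expansion algorithm of Bloem et al.~\cite{ijtihad} simulates $\expres$ on any number of blocks, so this failure is due to the recursion.

All theorems concern the algorithms as defined in Sect.~\ref{sec:algorithms}, without external preprocessing.

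\section{Preliminaries}

\subsection{Quantified Boolean Formulas}

An input formula is a closed QBF $\Phi = Q_1 X_1 \dots Q_k X_k \ldot \varphi$ in prenex conjunctive normal form (PCNF).
The \emph{blocks} $X_j$ are nonempty, the quantifiers alternate, and $Q_k = \exists$.
We write $n$ for the number of variables and $\overline{Q}$ for the quantifier dual to $Q$.
The instantiation $\Phi[\alpha]$ by an assignment $\alpha$ deletes satisfied clauses and false literals.
Unassigned variables stay in the prefix.

We view a QBF as a game in which the players $\exists$ and $\forall$ assign their blocks from left to right, and $\exists$ wins if the matrix becomes true.
A \emph{move} is an assignment of one block, and a \emph{play} of a player is a sequence of moves for all blocks of that player.
A \emph{position} is a formula $\Phi[\alpha]$ where $\alpha$ assigns an initial segment of the blocks.
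It is \emph{won} by $\exists$ if it is true and by $\forall$ otherwise.

We define $\tow(1) = 2$ and $\tow(i+1) = 2^{\tow(i)}$.

\subsection{Proof Systems}

For a set $T$ of universal plays, $\expand(T,\Phi)$ is the conjunction of the formulas $\varphi[\alpha]$ for $\alpha \in T$, where every existential variable is annotated with the part of $\alpha$ that precedes it.
An $\expres$ refutation consists of a set $T$ and a resolution refutation of $\expand(T,\Phi)$~\cite{expres}.
The models of $\expand(T,\Phi)$ are the existential strategies that win when $\forall$ is confined to $T$.
Finite games are determined, so the expansion is unsatisfiable if and only if $\forall$ has a winning strategy all of whose plays lie in $T$ (cf.~\cite{strategysize}).

$\qres$ combines resolution on existential variables with the removal of trailing universal literals.
A refutation is \emph{level-ordered} if it resolves inner blocks before outer blocks.
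The calculus $\redres$ is polynomially equivalent to level-ordered $\qres$~\cite[Theorem~2]{tentrup}, so we state our refutations in the latter system.

\subsection{CEGAR Algorithms} \label{sec:algorithms}

The two recursive algorithms are due to Janota, Klieber, Marques-Silva, and Clarke~\cite{rareqs}.
Both return a winning move for the first block, or $\bot$ if there is none.

\paragraph{The basic algorithm.}
On a formula with one block, $\basic$ makes one SAT call.
On $Q X \ldot \overline{Q} Y \ldot \Psi$ it keeps an initially empty set $\omega$ of moves for $Y$.
The \emph{abstraction} is the prenex form of $\exists X \ldot \bigwedge_{\mu \in \omega} \Psi[\mu]$ if $Q = \exists$, and of $\forall X \ldot \bigvee_{\mu \in \omega} \Psi[\mu]$ if $Q = \forall$.
Prenexing renames the bound variables of the copies apart and merges corresponding blocks; the first blocks are merged into $X$.
In each iteration, $\basic$ solves the abstraction recursively, taking an arbitrary move if $\omega$ is empty.
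It returns $\bot$ if the abstraction has no winning move.
Otherwise, it restricts that move to a \emph{candidate} $\tau$ on $X$ and solves $\overline{Q} Y \ldot \Psi[\tau]$ recursively.
A winning counter-move is added to $\omega$.
If there is none, $\tau$ is returned.

\paragraph{The $\rareqs$ algorithm.}
$\rareqs$ avoids prenexing by keeping the copies separate.
A \emph{multi-game} $Q X \ldot \set{\Phi_1,\dots,\Phi_s}$ has \emph{subgames} $\Phi_i$ with free variables in $X$, which are propositional or start with $\overline{Q}$.
A move $\tau$ is winning if $Q$ wins every $\Phi_i[\tau]$, and the multi-game is \emph{won} if such a move exists.
A closed formula $Q X \ldot \Phi$ is identified with $Q X \ldot \set{\Phi}$.
The procedure is given in Algorithm~\ref{alg:rareqs}.
We call the subgame added in line~\ref{line:refine} the \emph{child} $(l,\mu_l)$.
No child is added twice to the same abstraction, because the candidate wins against all children that are present.
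Our lower bounds also hold if line~\ref{line:verify} stops at the first counter-move.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Procedure{RAReQS}{$Q X \ldot \set{\Phi_1,\dots,\Phi_s}$}
\State \textbf{if} $s = 0$ \textbf{then return} an arbitrary assignment of $X$
\If{the $\Phi_i$ are propositional}
  \State \Return $\mathrm{SAT}(\bigwedge_i \Phi_i)$ if $Q = \exists$, and $\mathrm{SAT}(\bigwedge_i \neg\Phi_i)$ if $Q = \forall$
\EndIf
\State $A \gets Q X \ldot \emptyset$
\While{$\mathit{true}$}
  \State $\tau' \gets$ \Call{RAReQS}{$A$}
  \State \textbf{if} $\tau' = \bot$ \textbf{then return} $\bot$
  \State $\tau \gets$ restriction of $\tau'$ to $X$ \label{line:candidate}
  \State $\mu_i \gets$ \Call{RAReQS}{$\Phi_i[\tau]$} for $i = 1,\dots,s$ \label{line:verify}
  \State \textbf{if} all $\mu_i = \bot$ \textbf{then return} $\tau$
  \State choose $l$ with $\mu_l \neq \bot$ and write $\Phi_l = \overline{Q} Y \ldot Q Z \ldot \Psi$ \Comment{$Z = \emptyset$ if $Y$ is last}
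  \State add a fresh copy $Z'$ of $Z$ to the block of $A$, and the subgame $\Psi[\mu_l][Z'/Z]$ \label{line:refine}
\EndWhile
\EndProcedure
\end{algorithmic}
\caption{Recursive expansion with multi-games~\cite{rareqs}}
\label{alg:rareqs}
\end{algorithm}

\paragraph{Clausal abstraction.}
We need only the following outline of this method~\cite{qesto,caqe,tentrup}.
Level $j$ receives a \emph{state}, the set of clauses not satisfied at earlier levels.
It makes a SAT call for a move whose successor state has not been excluded at level $j$.
At an existential level, the move must also satisfy every clause of the state that has no literal in a later block.
If there is no such move, the level reports a loss.
Otherwise, level $k$ reports a win, and a level $j<k$ passes the successor state to level $j+1$.
If the opponent loses there, level $j$ reports a win.
If not, it excludes that state for the rest of the run and tries again.
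Unsatisfiable cores and the refinements of~\cite{tentrup} may rule out further losing moves.

A clause \emph{crosses} level $j$ if it has literals both in $X_1 \cup \dots \cup X_j$ and in later blocks.

\begin{lemma} \label{lem:clausal}
Every run of clausal abstraction makes at most $k 2^n$ SAT calls.
If the innermost literal of every clause is existential and $w_j$ clauses cross level $j$, it makes at most $k \, (1 + \sum_{j<k} 2^{w_j})$ calls.
\end{lemma}
\begin{proof}
Between two exclusions, the SAT calls are made at increasing levels, so there are at most $k$ of them.
Every state is excluded at most once per level.
Level $j<k$ has at most $2^{|X_1| + \dots + |X_j|}$ successor states, and these numbers sum to less than $2^n$.
Under the additional hypothesis, a successor state contains no clause that ends at a level $\leq j$, and it contains every clause that starts after level~$j$.
It is thus determined by a subset of the crossing clauses.
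\qed
\end{proof}

\paragraph{Runs and simulation.}
A \emph{run} fixes all choices that an algorithm leaves open, including the models returned by the SAT solver.
An algorithm \emph{simulates} $\expres$ on a class of formulas if every false formula in the class has a run whose number of SAT calls is polynomial in the size of the formula and of its smallest refutation.
Table~\ref{tbl:overview} summarizes the bounds for the three algorithms.

\begin{table}[t]
\caption{Number of SAT calls. The worst case is taken over all formulas with $n$ variables and all runs. Both calculi refute $\relay_d$ in a constant number of steps.}
\label{tbl:overview}
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline\noalign{\smallskip}
algorithm & worst case & every run on $\relay_d$ \\
\noalign{\smallskip}\hline\noalign{\smallskip}
$\basic$ & $\tow(\Theta(n))$ & $\geq \tow(d)$ \\
$\rareqs$ & $2^{\Theta(n^2)}$ & $\geq 6^{d-1}$ \\
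clausal abstraction & $\leq n 2^n$ & $O(d^2)$ \\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\section{The Cost of Recursion}

\subsection{The Worst Case of RAReQS}

We begin with the upper bound.

\begin{theorem} \label{thm:upper}
Every run of $\rareqs$ makes at most $(2^n+1)^{2(k-1)}$ SAT calls.
\end{theorem}
\begin{proof}
In every multi-game that arises, the subgames are labeled by distinct assignments of one set $B$ of input variables, and their own blocks are input blocks disjoint from $B$.
This holds with $B = \emptyset$ for the initial call and for the calls in line~\ref{line:verify}.
It passes to the abstraction, with $B \cup Y$ in place of $B$, because no child is added twice.
Hence, every multi-game has at most $2^n$ subgames and every loop has at most $2^n+1$ iterations.
An iteration makes at most $2^n+1$ recursive calls, all on fewer blocks.
A call on one block makes at most one SAT call.
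\qed
\end{proof}

The bound looks wasteful, since it lets a loop of exponential length run at every depth of the recursion.
We show that this happens.

\paragraph{Blind runs.}
An abstraction carries no information about variables that occur in none of its subgames.
We call a run \emph{$\lambda$-blind} if every candidate in line~\ref{line:candidate} gives the value $1$ to at most $\lambda$ such variables.
A variable that is absent from $A$ is also absent from all nested abstractions of $A$, including the SAT query from which $\tau'$ originates.
Therefore, if absent variables are set to $0$, then every run is $0$-blind, \emph{whichever models the SAT solver returns}.
The parameter $\lambda$ allows for solvers that deviate from the default on some variables.

\paragraph{The formulas.}
For $a \geq 2$ and $d \geq 1$, the formula $\fork_{a,d}$ has the prefix
\begin{align*}
&\exists e_1 \dots e_a \ldot \forall v_1 \dots v_a \ldot \exists t_1 \dots t_a \, x_1^0 x_1^1 \ldot \forall u_1 \ldot \\
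&\qquad \exists y_1 z_1 \, x_2^0 x_2^1 \ldot \forall u_2 \ \cdots \ \exists y_{d-1} z_{d-1} \, x_d^0 x_d^1 \ldot \forall u_d \ldot \exists y_d z_d \enspace.
\end{align*}
It has $3a+5d$ variables and $2d+3$ blocks.
The first part of the matrix is the equality formula of~\cite{equality},
\begin{equation} \label{eq:equality}
(\overline{t}_1 \lor \dots \lor \overline{t}_a) \land \bigwedge_{1 \leq i \leq a} (e_i \lor v_i \lor t_i) \land (\overline{e}_i \lor \overline{v}_i \lor t_i) \enspace,
\end{equation}
which can be satisfied by a choice of $t$ if and only if $e \neq v$.
For the second part, let $g_j^c$ be the literal on $u_j$ that is false when $u_j = c$.
For $1 \leq j \leq d$ and $c \in \set{0,1}$, writing $g = g_j^c$ and $x = x_j^c$, we add the clauses
\begin{equation} \label{eq:fork}
(g \lor x \lor y_j) \, (g \lor x \lor \overline{y}_j) \, (g \lor \overline{x} \lor y_j \lor z_j) \, (g \lor \overline{x} \lor \overline{y}_j \lor \overline{z}_j) \enspace.
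\end{equation}
They are satisfied by $x = y_j = 1$ and $z_j = 0$.
If $x_j^c = 0$, then $\forall$ wins by playing $u_j = c$.
The opposite move $u_j = 1-c$ deletes every occurrence of $x_j^c$.

\begin{theorem} \label{thm:fork}
Let $a \geq 2$, $d \geq 1$, and $0 \leq \lambda \leq 2^a - 2$.
\begin{enumerate}
\item $\fork_{a,d}$ has refutations with $O(a 2^a)$ steps in $\expres$ and in level-ordered $\qres$.
\item Every run of clausal abstraction on it makes $O(d \, (4^a + d))$ SAT calls.
\item Every $\lambda$-blind run of $\rareqs$ on it makes at least
\begin{equation} \label{eq:bound}
(2^a - 1 - \lambda)^d \cdot \frac{2^{d(d+1)/2}}{d!}
\end{equation}
SAT calls.
\end{enumerate}
\end{theorem}
\begin{proof}
For each $\nu \in \set{0,1}^a$, resolve the long clause of~\eqref{eq:equality} with the $a$ ternary clauses that are not satisfied by $e = v = \nu$.
Universal reduction leaves the clause that excludes $e = \nu$, and these $2^a$ clauses resolve to the empty clause.
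The same resolution steps refute the expansion by the plays $(\nu,0,\dots,0)$.
This proves the first claim.
The first two levels are crossed by $2a$ clauses and all others by at most eight, so the second claim follows from Lemma~\ref{lem:clausal}.

For the third claim we follow the nested abstractions of the initial call.
Of the calls in line~\ref{line:verify} we use only that their answers are correct.
A \emph{$1$-frontier} is an abstraction in the initial call, and a \emph{$(j+1)$-frontier} is an abstraction in a call on a $j$-frontier.
For $j \leq d$, every subgame $h$ of a $j$-frontier starts with $\forall u_j$.
It has its own copies $x_{j,h}^0$ and $x_{j,h}^1$ of $x_j^0$ and $x_j^1$, which belong to the first block of the frontier.
The subgames of a $(d+1)$-frontier are propositional.

A $1$-frontier with fewer than $2^a$ subgames lacks some counter-move $v = \nu$.
It is won: set $e = \nu$, choose each copy of $t$ to satisfy its copy of~\eqref{eq:equality}, and play $x = y = 1$ and $z = 0$ throughout.
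Since $\fork_{a,d}$ is false and each iteration adds one subgame, the initial call solves a won $1$-frontier with $2^a - 1$ subgames.
Note that every abstraction of a won multi-game is won.

Consider a call on a won $j$-frontier with $j \leq d$ and $s = \lambda + r$ subgames, where $r \geq 1$.
There are $2s$ possible children $(h,c)$.
If $(h,c)$ is missing from the abstraction $A$, then $x_{j,h}^c$ occurs in no subgame of $A$.
Indeed, children of other subgames do not contain it, and in the child $(h,1-c)$ its clauses are deleted.
Suppose that more than $\lambda$ children are missing.
By blindness, the candidate sets $x_{j,h}^c = 0$ for one of them.
Then $\forall$ wins subgame $h$, and the candidate is rejected.
The call cannot return $\bot$ either.
Hence, it continues until $A$ has at least $2s - \lambda = \lambda + 2r$ subgames.
On the way it solves won $(j+1)$-frontiers with $\lambda + i$ subgames for every $i = 1,\dots,2r$.

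It follows that a call on a won $(d+1-\ell)$-frontier with $\lambda + r$ subgames makes at least $N_\ell(r)$ SAT calls, where
\[
N_0(r) = 1 \qquad\text{and}\qquad N_\ell(r) = \sum_{i=1}^{2r} N_{\ell-1}(i) \enspace.
\]
As $\sum_{i=1}^{2r} i^{\ell-1} \geq (2r)^\ell / \ell$, induction gives $N_\ell(r) \geq 2^{\ell(\ell+1)/2} \, r^\ell / \ell!$.
Taking $\ell = d$ and $r = 2^a - 1 - \lambda$ yields~\eqref{eq:bound}.
\qed
\end{proof}

\begin{corollary} \label{cor:worst}
For $5 \leq k \leq n$, the largest number of SAT calls of $\rareqs$ on formulas with at most $n$ variables and at most $k$ blocks is $2^{\Theta(kn)}$.
On $\fork_{2,d}$, which has refutations with $O(1)$ steps, every $0$-blind run makes $2^{\Omega(n^2)}$ calls, while clausal abstraction makes $O(n^2)$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}.
For the lower bound, let $n$ be large and take $\lambda = 0$, $a = \lfloor n/6 \rfloor$, and $d = \min\set{\lfloor (k-3)/2 \rfloor, \lfloor n/10 \rfloor}$.
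The second factor of~\eqref{eq:bound} equals $\prod_{i \leq d} 2^i/i \geq 1$, and the first is at least $2^{(a-1)d} = 2^{\Omega(kn)}$.
For $\fork_{2,d}$ we have $n = 5d+6$, and the second factor is $2^{\Omega(d^2)}$.
\qed
\end{proof}

\begin{example}
The formula $\fork_{2,20}$ has $106$ variables and $165$ clauses, and five of these clauses suffice to refute it.
Every $0$-blind run makes at least $3^{20} \cdot 2^{210} / 20! > 2^{180}$ SAT calls.
\end{example}

\paragraph{Simplification and random defaults.}
The bound persists if abstractions are simplified by unit propagation, universal reduction, and pure literal elimination.
In a frontier, every remaining copy of a clause~\eqref{eq:fork} has at least two existential literals and ends with one, and all its variables occur in both signs.
These clauses share no variables with the copies of~\eqref{eq:equality}.
The three rules therefore never touch them, and won frontiers stay won.

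Random default values do not help either.
Suppose that absent variables are set by fresh fair coins in line~\ref{line:candidate}.
An iteration with $M \geq 1$ missing children then ends the loop with probability at most $2^{-M}$.
So, whatever happened before the call, all children are added with probability at least $\prod_{M \geq 1} (1 - 2^{-M}) > 1/4$.
By linearity of expectation, the expected number of calls is at least $4^{-d}$ times the bound~\eqref{eq:bound} for $\lambda = 0$.

Some assumption on the run is nevertheless necessary for a super-exponential bound.

\begin{proposition} \label{prop:lucky}
On every formula, $\rareqs$ has a run with at most $16^n$ SAT calls.
\end{proposition}
\begin{proof}
Let every call on a won multi-game take a winning move as its first candidate.
Let $C(r)$ be the largest cost of such a run on a closed formula with at most $r$ variables outside its first block, so $C(0) = 1$.
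Let $G_0$ be such a formula.
If $G_j$ is lost and its subgames are not propositional, let $G_{j+1}$ be its last abstraction.
All other abstractions of $G_j$ are won.

Suppose the subgames of $G_j$ are not propositional, and let $b$ be the number of variables in the opponent's first $j+1$ blocks of $G_0$.
Then $G_j$ and its abstractions have at most $2^b$ subgames, and at most $2^b$ candidates are tried.
Obtaining a candidate from a won abstraction costs at most $2^b \, C(r-b)$, and so does checking it.
The value $b$ increases strictly with $j$, and a propositional $G_j$ costs one call.
Thus, $C(r) \leq 1 + \sum_{b=1}^{r} 2 \cdot 4^b \, C(r-b)$.
By induction, $C(r) \leq 1 + \frac{2}{3} \cdot 16^r \leq 16^r$ for $r \geq 1$.
\qed
\end{proof}

\subsection{Lower Bounds for Every Run}

Before a recursive algorithm accepts a move for an abstraction, it proves that this move is winning.
No choice of candidates avoids this proof.
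We construct a game in which the proof consists of several copies of the original task, with the roles of the players exchanged.

\paragraph{The formulas.}
Let $d$ be odd.
The formula $\relay_d$ has $d$ \emph{stages} of three blocks each,
\[
\exists s_i x_i \ldot \forall u_i \ldot \exists w_i \quad (i \text{ odd}), \qquad\qquad
\forall x_i \ldot \exists u_i \ldot \forall w_i \quad (i \text{ even}) \enspace.
\]
Here $x_i$ and $u_i$ are pairs of variables, so each has four values, while $s_i$ and $w_i$ are single variables.
The owner of $x_i$ is the \emph{leader} of stage $i$, and the other player is the \emph{follower}.
The idea is that the first follower to match $u_i = x_i$ wins, and that $s_i$ records a win of $\exists$.
The constraints are $\overline{s}_1$ and
\begin{align*}
&(x_i = u_i) \rightarrow s_i && \text{for odd } i, \\
&s_{i+1} \rightarrow (s_{i-1} \lor x_i = u_i) && \text{for even } i.
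\end{align*}
The constraint for $i$ is expressed by four clauses $C$.
For each of them, the matrix contains $C \lor w_i$ and $C \lor \overline{w}_i$, so the value of $w_i$ is irrelevant.

We give a \emph{status} to every position at the start of a stage $i \in \set{1,\dots,d+1}$, where stage $d+1$ is the end of the game.
The position is \emph{decided for $\forall$} if a constraint whose variables are all assigned is violated.
Otherwise, it is \emph{decided for $\exists$} if $i$ is even and $s_{i-1} = 1$, or if $i \geq 3$ is odd and $s_{i-2} \lor x_{i-1} = u_{i-1}$ holds.
All other positions, including the initial one, are \emph{open}.
A move of the leader in an odd stage is \emph{honest} if it sets $s_i = 1$ exactly when the position is decided for $\exists$.
In an even stage every move of the leader is honest.

\begin{lemma} \label{lem:status}
The following holds for every stage $i \leq d$.
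\begin{enumerate}
\item[(a)] After an honest move, a decided position keeps its status.
An open position becomes decided for the follower if $u_i = x_i$ and stays open otherwise.
\item[(b)] Under arbitrary moves, the status does not increase in the order ``decided for the follower'' $<$ ``open'' $<$ ``decided for the leader'' of stage $i$.
\item[(c)] A decided position is won by the player for whom it is decided.
The leader of stage $i$ loses open positions at stage $i$ and wins open positions at stage $i+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~(a) is immediate from the constraints.
A position decided for $\forall$ stays so, which leaves two dishonest moves for~(b).
Setting $s_i = 1$ in an open position violates a constraint, and setting $s_i = 0$ in a position decided for $\exists$ starts from the largest status.
For~(c), $\exists$ wins a position decided for $\exists$ by setting all later $s$-variables to $1$.
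The follower wins an open position at a stage $\leq d$ by matching, and the follower of stage $i+1$ is the leader of stage $i$.
An open position at stage $d+1$ satisfies the matrix, and $\exists$ leads stage $d$.
\qed
\end{proof}

\paragraph{Compounds.}
$\basic$ plays many positions at once.
An \emph{$i$-compound} is the prenex form of a combination, by $\land$ and $\lor$, of variable-disjoint positions at the start of stage $i$.
It determines a monotone Boolean function $f$, with one input per position, which says whether the leader wins the compound given which positions the leader wins.

For $\theta \in [0,1]$, choose an input of $f$ at random as follows.
Positions decided for the leader get $1$ and positions decided for the follower get $0$.
Every open position independently gets $0$ with probability $\theta$ and $1$ otherwise.
For a compound $\Gamma$, let $p_\Gamma(\theta)$ be the probability that $f = 0$, and let $q_\Gamma = 1/p_\Gamma(1/4)$.

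The event $f = 0$ is upward closed in the set of open positions that get $0$.
Hence, $p_\Gamma$ is nondecreasing.
It also satisfies the standard inequality $p_\Gamma(\theta^2) \leq p_\Gamma(\theta)^2$, because the intersection of two independent $\theta$-random sets is $\theta^2$-random.
Since $1/4 \leq (3/4)^4$, we obtain
\begin{equation} \label{eq:threshold}
p_\Gamma(3/4) \geq p_\Gamma(1/4)^{1/4} \enspace.
\end{equation}

\begin{lemma} \label{lem:compound}
Let $\Gamma$ be an $i$-compound with $i \leq d$ that is lost by its leader, and let $q_\Gamma > 1$.
Every run of $\basic$ on $\Gamma$ collects at least $q_\Gamma$ counter-moves.
If $i < d$, it also contains a call on an $(i+1)$-compound $\Gamma'$ that is lost by its leader and satisfies
\[
p_{\Gamma'}(1/4) \leq \bigl(1 - p_\Gamma(3/4)\bigr)^{q_\Gamma - 1} \enspace.
\]
\end{lemma}
\begin{proof}
Let $\tau$ be a move that is honest in every position and chooses all copies of $x_i$ independently and uniformly.
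Fix a counter-move $\mu$.
In each open position, $\mu$ matches $\tau$ independently with probability $1/4$.
By Lemma~\ref{lem:status}(a,c), the leader loses the matched positions and wins the unmatched ones, and decided positions keep their winner.
So $\mu$ refutes $\tau$ with probability $p_\Gamma(1/4)$.
The run ends only when every move is refuted by a member of the final set $\omega$.
The union bound gives $|\omega| \geq q_\Gamma$.

Let $\omega^-$ be $\omega$ without the counter-move that was added last; it is nonempty.
The call on the abstraction for $\omega^-$ returned a winning move $\tau'$, which also assigns the copies of $w_i$.
If $i < d$, that call accepted $\tau'$ only after a call on the instantiated abstraction returned $\bot$.
Let $\Gamma'$ be this instantiated abstraction.
It is an $(i+1)$-compound that is lost by its leader.

$\Gamma'$ has one component for each $\mu \in \omega^-$, obtained by playing stage $i$ in all positions of $\Gamma$.
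The new leader loses if and only if $f$ gives a win for the old leader in every component.
In the experiment that defines $p_{\Gamma'}(1/4)$, an open position is counted as lost for the new leader with probability $1/4$, and thus as lost for the old leader with probability $3/4$.
By Lemma~\ref{lem:status}(b), no position has a better status for the old leader than it had in $\Gamma$.
Each component therefore has $f = 1$ with probability at most $1 - p_\Gamma(3/4)$.
The components are independent, and there are at least $q_\Gamma - 1$ of them.
\qed
\end{proof}

\begin{theorem} \label{thm:relay}
For odd $d$, the formula $\relay_d$ has size $O(d)$ and refutations with $O(1)$ steps in $\expres$ and in level-ordered $\qres$.
On this formula,
\begin{enumerate}
\item every run of clausal abstraction makes $O(d^2)$ SAT calls,
\item every run of $\rareqs$ makes at least $6^{d-1}$ SAT calls, and
\item every run of $\basic$ makes at least $\tow(d)$ SAT calls.
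\end{enumerate}
\end{theorem}
\begin{proof}
The clause $\overline{s}_1$ and the eight clauses for $i = 1$ form a false formula that does not depend on $d$, which gives the refutations.
Every clause ends with an existential literal, and at most $16$ clauses cross any level.
Lemma~\ref{lem:clausal} gives the first claim.

For the second claim, let $L_i$ be the least number of SAT calls of $\rareqs$ on an open position at stage $i$, so $L_d \geq 1$.
Let $i < d$.
The leader loses the position, but wins every abstraction that lacks one of the four values of $u_i$, by playing that value honestly.
Thus, the call solves won abstractions with one, two, and three subgames.
A winning move is returned only after every subgame has been solved under this move.
These six calls are made on positions at stage $i+1$ that the leader of stage $i$ wins, and by Lemma~\ref{lem:status}(b,c) these positions are open.
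Hence, $L_i \geq 6 L_{i+1}$.

For the third claim, start with $\Gamma_1 = \relay_d$, for which $p_{\Gamma_1}(\theta) = \theta$.
We apply Lemma~\ref{lem:compound} repeatedly to obtain compounds $\Gamma_i$ that are solved during the run, and write $q_i = q_{\Gamma_i}$.
We have $q_1 = 4$, and the lemma gives $q_2 \geq 4^3$.
If $q_i \geq 16$, then the lemma and~\eqref{eq:threshold} give
\[
q_{i+1} \ \geq\ \exp\bigl((q_i - 1) \, q_i^{-1/4}\bigr) \ \geq\ \exp\bigl(\tfrac{15}{8} \sqrt{q_i}\bigr) \ \geq\ 4^{\sqrt{q_i}} \enspace.
\]
So $\sqrt{q_{i+1}} \geq 2^{\sqrt{q_i}}$, and $\sqrt{q_i} \geq \tow(i)$ for all $i \leq d$.
The call on $\Gamma_d$ collects at least $q_d$ counter-moves.
Its abstractions have one block, so each counter-move is followed by a SAT call.
\qed
\end{proof}

A call of $\basic$ on $N$ variables has at most $2^N + 1$ iterations, and its recursive calls have fewer blocks and at most $N 2^N$ variables.
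Its worst case is therefore $\tow(\Theta(n))$.
Together with Theorem~\ref{thm:upper}, this shows that multi-games give a non-elementary speed-up.

\subsection{Comparison with the Calculus}

Theorem~\ref{thm:relay} uses many alternations.
For a fixed number of blocks, $\expres$ simulates $\qres$~\cite{short}.
We now determine how far the recursive algorithms inherit the strength of their calculus.

\begin{theorem} \label{thm:threshold}
$\rareqs$ and $\basic$ simulate $\expres$ on PCNF formulas with at most four blocks.
They do not simulate it on five blocks: there are formulas of size $O(m)$ on which every run makes at least $2^m$ SAT calls, although they have refutations with $O(m)$ steps in $\expres$ and in tree-like level-ordered $\qres$.
\end{theorem}
\begin{proof}
Let $\Phi$ have at most four blocks, and fix a winning universal strategy with plays in $T$.
Whenever a call on a position starts with a universal block, take the move of this strategy as its first candidate.
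That candidate is accepted.
This settles one and two blocks with a single SAT call, and it reduces four blocks to a formula $\exists X \ldot \forall U \ldot \exists Y \ldot \varphi$.
There, each candidate is refuted with one SAT call by a new counter-move from $T$, and each abstraction is solved with one SAT call.
The run makes at most $2|T|$ calls.

For five blocks, let $\detour_m$ be the formula
\begin{align*}
&\exists x \ldot \forall u \ldot \exists y_0 y_1 \ldot \forall v_1 \dots v_m \ldot \exists t_1 \dots t_m \ldot \\
&\quad (x \lor u \lor y_0) \land (\overline{y}_0 \lor \overline{t}_1 \lor \dots \lor \overline{t}_m) \land \textstyle\bigwedge_{i} (v_i \lor t_i) \land {} \\
&\quad (\overline{x} \lor \overline{u} \lor y_1) \land (\overline{y}_1 \lor t_1 \lor \dots \lor t_m) \land \textstyle\bigwedge_{i} (\overline{v}_i \lor \overline{t}_i) \enspace.
\end{align*}
In the first row of the matrix, resolve on all $t_i$, reduce the $v_i$, resolve on $y_0$, and reduce $u$.
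This derives $x$, and the second row likewise gives $\overline{x}$.
The refutation is tree-like and level-ordered.
The same resolution steps refute the expansion by the two constant universal plays.

In any run, the first counter-move is some $u = c$.
The resulting abstraction is won by $x = 1-c$ and $y_0 = y_1 = 0$, followed by $t_i = \overline{v}_i$.
Moreover, every winning move has $y_0 = y_1 = 0$, since $\forall$ wins against $y_b = 1$ by setting all $v_i$ to~$b$.
Before such a move is returned, the algorithm must therefore solve
\[
\forall v_1 \dots v_m \ldot \exists t_1 \dots t_m \ldot \textstyle\bigwedge_i (v_i \lor t_i) \land (\overline{v}_i \lor \overline{t}_i) \enspace.
\]
This formula is true, and each counter-move $t$ refutes exactly one candidate $v$.
The call collects $2^m$ counter-moves, each of them by a SAT call.
\qed
\end{proof}

\paragraph{Expansion without recursion.}
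The algorithm of Bloem et al.~\cite{ijtihad} uses only propositional abstractions.
It keeps a set $U$ of universal plays, initially one arbitrary play, and a set $E$ of existential plays, initially empty.
It alternates between two SAT calls.
The first is on $\expand(U,\Phi)$.
A model gives a response $\sigma(\alpha)$ to each $\alpha \in U$, and $\sigma(U)$ is added to $E$.
The second is on the dual expansion of $\neg\varphi$ by $E$.
A model gives a response $\pi(\beta)$ to each $\beta \in E$, and $\pi(E)$ is added to $U$.
The first unsatisfiable call decides $\Phi$.
The progress argument below is theirs; we include it to derive the simulation.

\begin{proposition} \label{prop:nonrecursive}
Every run of the non-recursive algorithm makes $O(2^{n/2})$ SAT calls.
If $\expand(T,\Phi)$ is unsatisfiable, it has a run with at most $2|T|$ calls.
In particular, it simulates $\expres$ on all formulas.
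\end{proposition}
\begin{proof}
Suppose that responses $\sigma$ on $U$ and $\pi$ on $E$ satisfy $\sigma(U) \subseteq E$ and $\pi(E) \subseteq U$.
Apply them alternately, starting from any play in $U$.
Each block of a response depends only on earlier blocks of the argument, so the blocks stabilize from left to right.
We reach plays with $\beta = \sigma(\alpha)$ and $\alpha = \pi(\beta)$, which both satisfy and falsify $\varphi$.
This is impossible, so every satisfiable call adds a new play.
One of the players has at most $2^{n/2}$ plays, which gives the first claim.

For the second, fix a winning universal strategy with plays in $T$.
Start with a play in $T$, and answer every call of the second kind with the responses of this strategy.
Then $U$ stays within $T$ and grows in every round, so the call of the first kind becomes unsatisfiable in round $|T|$ at the latest.
\qed
\end{proof}

\section{Related Work}

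The closest work is Tentrup's comparison of the two CEGAR methods through their calculi~\cite{tentrup}, together with the simulation for bounded alternation in~\cite{short}.
Earlier lower bounds for expansion-based solving come from lower bounds on refutations~\cite{expres,strategysize}.
They do not apply to $\fork_{2,d}$, $\relay_d$, or $\detour_m$, all of which have short refutations.
Our results also support the design chosen in~\cite{tentrup}, where expansions are added to a propositional abstraction and are never solved recursively, so that Lemma~\ref{lem:clausal} continues to bound the number of SAT calls.

Gaps between a solver and its calculus are known for the other two main approaches.
Janota~\cite{janota16} and Beyersdorff and B\"ohm~\cite{qcdcl} separated QCDCL from $\qres$.
B\"ohm and Beyersdorff~\cite{caqecore} showed that the core procedure of CAQE, without failed assumptions or reuse of refinements, is weaker than $\redres$.
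We are not aware of an earlier separation of $\rareqs$ from $\expres$, or of a super-exponential lower bound for either recursive algorithm.

Janota et al.~\cite{rareqs} observed that prenexing enlarges the opponent's blocks, and they introduced multi-games for this reason.
Theorem~\ref{thm:relay} quantifies that observation.
Two of our building blocks are known: the equality formula is taken from~\cite{equality}, and the two-block formula in the proof of Theorem~\ref{thm:threshold} is a standard hard case for CEGAR (see, e.g.,~\cite{qfun}).

\section{Conclusion}

We have determined the worst-case number of SAT calls of recursive expansion.
It is $2^{\Theta(kn)}$ for $\rareqs$ on $k \geq 5$ blocks, and a tower of linear height for the basic algorithm.
Both algorithms can be far slower than clausal abstraction on formulas that are trivial for both calculi, and both fail to simulate $\expres$ from five blocks on.
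Alternations thus impose a cost on these solvers that proof size does not measure.

Our formulas are crafted, and a strong preprocessor may solve them outright, so we make no claim about how much of the observed performance gap has this cause.
The $2^{\Omega(kn)}$ bound also uses that Algorithm~\ref{alg:rareqs} adds one child per iteration and rebuilds nested abstractions in every call.
It would be useful to measure this repeated work on benchmarks, and to find out how much of the nested abstractions a solver has to retain in order to stay within $2^{O(n)}$ calls.

\end{document}
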